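# Sharp Small-Loss Bounds for Convex Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalization over the convex hull of basis models with pseudodimension at most $p$, where $p\ge2$. Nguyen, Ye and Bartlett proved a uniform bound of order $\sqrt{p/n}$ for Lipschitz losses. Under the same assumptions, we replace it by $\sqrt{p/n}\,\Delta^{1/(p+1)}+(p/n)^{(p+1)/(2p)}$, where $\Delta$ is the mean absolute difference between the losses of the two models being compared. This is also polynomially better than the bounds obtained by localizing the variance. The resulting excess risk bound is minimax optimal for the absolute loss, up to an absolute constant, simultaneously in the sample size, the pseudodimension, the optimal risk and the confidence. We also determine the minimax rate of $\ell_q$ regression as a function of the optimal risk, up to constants for $q<2p/(p+1)$ and up to logarithms for larger $q$.

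## 1 Introduction

Many ensemble methods output a weighted average of simple models. The average may involve arbitrarily many models, yet its generalization error can be controlled by the capacity of the basis class alone. Nguyen et al. [2020] showed that for a basis class of pseudodimension $p$ and a Lipschitz loss, differences of risks can be estimated from $n$ examples to accuracy $O(\sqrt{p/n})$, uniformly over the convex hull.

In this paper, we ask how much better one can do when some ensemble fits the data well. Let $R^*$ be the optimal risk in the hull. The established approach combines the entropy of the hull with localization of the variance. For a nonnegative Lipschitz loss and fixed $p$, it gives an excess risk of order

$$n^{-1/2}(R^*)^{\frac1{2p+2}}+n^{-\frac{p+1}{2p+1}}. \tag{1}$$

We first show that the variance can be replaced by the square of the first absolute moment. This gives a uniform bound for all Lipschitz losses, convex or not, and improves (1) to

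$$\sqrt{p/n}\,(R^*)^{\frac1{p+1}}+(p/n)^{\frac{p+1}{2p}}, \tag{2}$$

with an absolute constant and no logarithms. For example, when $p=2$ and $R^*=0$, the three rates above are $n^{-1/2}$, $n^{-3/5}$ and $n^{-3/4}$.

Our second result treats powers of Lipschitz losses. It gives bounds for $\ell_q$ regression that change form at $q=2p/(p+1)$.

Finally, we prove lower bounds for arbitrary learners. They match (2) for every $p\ge 2$, $n\ge p$ and $R^*$. In particular, the rate $\sqrt{p/n}$ is optimal for noiseless absolute-loss regression precisely when $\ln(n/p)=O(p)$.

Section 2 reviews earlier work. Section 3 gives our capacity estimates, generalization bounds and lower bounds. Section 4 lists what remains open.

## 2 Related Work

Rates faster than $n^{-1/2}$ for convex hulls have mostly been derived from entropy estimates [Ball and Pajor, 1990; Carl et al., 1999]. Mendelson [2002], Mannor et al. [2003] and Blanchard et al. [2003] obtained such rates for losses with curvature. Bousquet et al. [2002] considered noiseless regression with the absolute loss, which is the closest setting to ours. They obtained the rate $n^{-(v+2)/(2v+2)}$ when the basis class has $L_2$ covering numbers $O(\varepsilon^{-v})$. Pseudodimension $p$ gives $v=2p$, so this is the second term of (1). The full bound (1) follows from the theory of Bartlett et al. [2005] and Koltchinskii [2006]. We use their fixed-point and peeling arguments, but with a smaller local complexity.

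Srebro et al. [2010] proved small-loss bounds for smooth losses, which here read $\sqrt{R^*p/n}+p/n$ up to logarithms. They also showed that Rademacher complexity alone cannot give such bounds for nonsmooth losses. Daskalakis and Golowich [2022] summed scale-sensitive dimensions over scales to analyze noiseless online regression, with logarithmic losses. DeVore et al. [2025] found rates for Besov classes that interpolate between noiseless recovery and regression with Gaussian noise. We also work scale by scale, but allow arbitrary bounded noise and a misspecified model.

For binary basis models, Alon et al. [2023] showed that $O_p(\gamma^{-2p/(p+1)})$ points can be shattered with margin $\gamma$. Da Cunha et al. [2026] proved the bound $O(p/\gamma^2)$ and showed that it is tight for $p=\Omega(\log(1/\gamma))$. We need estimates of this type for real-valued models, uniformly in $p$, and prove them along the way. We also use approximate covers of partial binary classes, due to Alon et al. [2026]. Our main technical step uses these covers to chain the *supports* of the functions in a localized class.

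## 3 Theoretical Analysis

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$. We write $\mathbb P$ and $\mathbb P_n$ for the true and empirical means, and $R(f)$ and $R_n(f)$ for the corresponding means of $L(Y,f(X))$. The basis class $\mathcal G\subseteq[-1,1]^{\mathcal X}$ has pseudodimension at most $p$, its convex hull is $\operatorname{co}(\mathcal G)$, and $R^*=\inf_{f\in\operatorname{co}(\mathcal G)}R(f)$. Throughout, $n\ge p\ge2$ are integers, $\delta\in(0,1)$, and

$$\beta=\frac1{p+1},\qquad \alpha=\frac{2p}{p+1}=2(1-\beta),\qquad \lambda=\frac{\ln(1/\delta)}n .$$

The letters $C,c$ denote positive absolute constants, and $C_q,c_q$ depend only on $q$. Their values may change from line to line. We write $[a]_t$ for $a$ clipped to $[-t,t]$, and make the usual measurability assumptions on suprema.

A loss is *normalized* if each $L(y,\cdot)$ is a 1-Lipschitz map from $[-1,1]$ to $[0,1]$. This is no restriction. If the basis models are bounded by $B$ and the loss is $c_\phi$-Lipschitz, we pass to $\mathcal G/B$ and to the loss

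$$\Big(L(y,Ba)-\min_{|a'|\le B}L(y,a')\Big)\Big/(2c_\phi B).$$

This only divides the difference between the losses of two models by $2c_\phi B$.

**Capacity measures.** For $T\subseteq\mathbb R^m$, let $W(T)=\mathbb E\sup_{v\in T}|\sum_i\epsilon_iv_i|$, where the $\epsilon_i$ are independent uniform signs. Note that $W(T+T')\le W(T)+W(T')$. A class *$t$-shatters* a set $I$ if there are levels $(b_x)_{x\in I}$ such that, for each $J\subseteq I$, some member is at least $b_x+t$ on $J$ and at most $b_x$ on $I\setminus J$. We use four known facts.

**Lemma 1.**

(a) [Ledoux and Talagrand, 1991, Theorem 4.12] *If each $w_i$ is 1-Lipschitz with $w_i(0)=0$, then $W(\{(w_i(v_i))_i:v\in T\})\le2W(T)$.*

(b) *If $T_1,\dots,T_M\subseteq[-t,t]^n$ and each $T_l$ is supported on a set of at most $m$ coordinates, then $W(\bigcup_lT_l)\le\max_lW(T_l)+t\sqrt{2m\ln M}$.*

(c) [Haussler, 1995] *For any probability measure $Q$ and $\varepsilon\in(0,1]$, a $[0,1]$-valued class of pseudodimension at most $p$ contains an $\varepsilon$-net in $L_1(Q)$ of size at most $e(p+1)(2e/\varepsilon)^p$.*

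(d) [Rudelson and Vershynin, 2006, (2.10)] *Let $Q$ be a probability measure. If a finite class $\mathcal F$ lies in the unit ball of $L_4(Q)$ and is $1/5$-separated in $L_2(Q)$, then it $c$-shatters at least $c\ln|\mathcal F|$ points.*

Part (b) holds because, by the bounded differences inequality, each of the $M$ suprema is sub-Gaussian with variance proxy $mt^2$.

We also need shattering at fixed levels $a<b$. A set $I\subseteq\{1,\dots,n\}$ is *$(a,b)$-shattered* by $\mathcal U\subseteq\mathbb R^n$ if it is $(b-a)$-shattered with all levels equal to $a$. A set $A\subseteq\{1,\dots,n\}$ makes an *$(a,b)$-error* on $u$ at $i$ if $i\in A$ and $u_i\le a$, or if $i\notin A$ and $u_i\ge b$.

**Lemma 2.** *Let $a<o<b$, $d\ge1$ and $\varepsilon\in(0,1]$. Suppose that no set of more than $d$ indices is $(a,o)$-shattered or $(o,b)$-shattered by $\mathcal U$. Then there is a family $\mathcal A$ of sets with $\ln|\mathcal A|\le Cd\ln^2(e/\varepsilon)$ such that, for each $u\in\mathcal U$, some $A\in\mathcal A$ makes at most $\varepsilon n$ $(a,b)$-errors on $u$.*

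This is a weak form of the covering theorem of Alon et al. [2026]. A short proof is included in the appendix.

### 3.1 The Convex Hull at Small Scales

Given points $x_i$ and functions $w_i:\mathbb R\to\mathbb R$, let $w(f)$ be the vector with entries $w_i(f(x_i))$. We first bound the capacity of the hull after composition with functions of small range.

**Proposition 1.** *If $0<t\le1$ and $w_1,\dots,w_m:\mathbb R\to[-t,t]$ are 1-Lipschitz, then for any $x_1,\dots,x_m$,*
$$W\big(w(\operatorname{co}(\mathcal G))\big)\le C\sqrt{pm}\;t^\beta .$$

For fixed $p$, this follows from the known entropy bounds and Dudley's integral. The integral costs an extra factor of order $p$. We avoid it by rounding weights in the usual multilevel decomposition of a convex hull [Carl et al., 1999].

*Proof.* Identify functions with vectors in $\mathbb R^m$. For every $j\ge0$, there is a net $\mathcal G_j\subseteq\mathcal G$ of Euclidean radius $2^{4-j}\sqrt m$ and size at most $N_j=4^{pj}$. For $j\le3$ one function suffices. For $j>3$, apply Lemma 1(c) to $(\mathcal G+1)/2$ with $\varepsilon=4^{3-j}$, and use $e(p+1)(2e)^p\le64^p$.

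Let $D_j$ consist of the differences between each element of $\mathcal G_j$ and a nearest element of $\mathcal G_{j-1}$. It has at most $N_j$ elements, each of norm at most $b_j=2^{5-j}\sqrt m$, and
$$\operatorname{co}(\mathcal G_M)\subseteq\mathcal G_0+\sum_{j=1}^M\operatorname{co}(D_j).$$
Since $\operatorname{co}(\mathcal G_M)$ approximates $\operatorname{co}(\mathcal G)$ uniformly as $M\to\infty$, it suffices to prove the bound for this sum, for every $M$.

Choose $J\ge0$ with $2^{-J-1}<t^\beta\le2^{-J}$. Put $k_j=N_J2^{J-j}$ and $s=|j-J|$, so that $N_j/k_j=2^{(2p+1)(j-J)}$. Rounding convex weights down to multiples of $1/k_j$ gives $\operatorname{co}(D_j)\subseteq Q_j+T_j$, where
$$|Q_j|\le\binom{N_j+\lfloor k_j\rfloor}{N_j},\qquad T_j=\Big\{\sum_{d\in D_j}\nu_dd:\ 0\le\nu_d\le\frac1{k_j},\ \sum_d\nu_d\le1\Big\}.$$
The standard bound on binomial coefficients gives
$$\ln|Q_j|\le\min(N_j,k_j)\ln\big(e(1+2^{(2p+1)s})\big)\le CpN_J(1+s)2^{-s}.$$

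Let $Z_d=\langle\epsilon,d\rangle$. For every $u\ge0$, Hoeffding's inequality gives
$$W(T_j)\le u+\frac1{k_j}\sum_d\mathbb E(|Z_d|-u)_+\le u+\frac{3N_jb_j}{k_j}e^{-u^2/(2b_j^2)}.$$
Take $u=0$ if $j\le J$, and $u=b_j\sqrt{2\ln(N_j/k_j)}$ otherwise. In both cases, $W(T_j)\le Cb_J2^{-s}\sqrt{p(1+s)}$.

Summing over $j$, we have covered our set by at most $\exp(CpN_J)$ translates of a set $T$ with $W(T)\le C\sqrt{pm}\,t^\beta$. For each translate, Lemma 1(a) gives $W(w(v+T))\le t\sqrt m+2W(T)$. By Lemma 1(b), taking the union adds at most $Ct\sqrt{mpN_J}$. Finally, $t\sqrt{N_J}=t2^{pJ}\le t^{1-p\beta}=t^\beta$. ∎

If the vectors $w(f)$ were all supported on one set of $\mu n$ coordinates, Proposition 1 would gain a factor $\sqrt\mu$. Nearly the same is true when the support depends on $f$, provided it is stable under small changes of the predictions.

**Proposition 2.** *Let $t>0$ and $\mu\in(0,1]$, and let $w_1,\dots,w_n$ be 1-Lipschitz with $|w_i|\le\min(t,1)$. Call $i$ active for $f$ if $w_i(a)\ne0$ for some $a$ with $|a-f(x_i)|\le t/4$. Let $\mathcal F$ be the set of $f\in\operatorname{co}(\mathcal G)$ with at most $\mu n$ active indices. Then*
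$$W(w(\mathcal F))\le C\sqrt{pn\mu}\,\ln(e/\mu)\,t^\beta .$$

*Proof.* The case $t>1$ follows from the case $t=1$, so let $t\le1$. Define the 1-Lipschitz functions
$$u_i(a)=\big(t/4-\operatorname{dist}(a,\{w_i\ne0\})\big)_+,$$
with $u_i=0$ if $w_i=0$. For $f\in\mathcal F$, the vector $u(f)$ has at most $\mu n$ positive entries, and it equals $t/4$ on the support of $w(f)$.

Suppose that $u(\mathcal F)$ $(a,a+g)$-shatters $I$, where $g\le1$. Proposition 1, applied to the functions $[u_i-a-g/2]_{g/2}$ for $i\in I$, gives $|I|g/2\le C\sqrt{p|I|}\,g^\beta$. Thus $|I|\le Cpg^{-\alpha}$.

For $k\ge0$, put $a_k=(1-2^{-k})t/4$ and $\varepsilon_k=16^{-k}\mu$. Apply Lemma 2 to $u(\mathcal F)$ with the levels $a_k,a_{k+1}$ and their midpoint. As $\alpha<2$, we may take $d=Cpt^{-\alpha}4^k$. We obtain families $\mathcal A_k$ with
$$\sum_{l\le k}\ln|\mathcal A_l|\le Cpt^{-\alpha}4^k(k+1)^2\ln^2(e/\mu). \tag{3}$$
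Given $f\in\mathcal F$, choose $A_k\in\mathcal A_k$ making at most $\varepsilon_kn$ $(a_k,a_{k+1})$-errors on $u(f)$, and let $S_k=A_k\setminus\bigcup_{l<k}A_l$.

Since $a_0=0$, we have $|S_0|\le2\mu n$. Now let $k\ge1$ and $i\in S_k$. If $u_i(f(x_i))\le a_k$, then $A_k$ errs at $i$. Otherwise $A_{k-1}$ errs at $i$. Hence, for all $k$,
$$|S_k|\le m_k:=17\cdot16^{-k}\mu n.$$
Fix $k^*$ with $\varepsilon_{k^*}n<1$. The set $A_{k^*}$ makes no errors, so it contains the support of $w(f)$. Therefore $w(f)=\sum_{k\le k^*}w(f)\mathbf 1_{S_k}$.

As $f$ varies, $S_k$ takes at most $\prod_{l\le k}|\mathcal A_l|$ values. Apply Proposition 1 on each of them, and then use Lemma 1(b) and (3). This gives
$$W(w(\mathcal F))\le C\sum_{k\ge0}\sqrt{pm_k}\,\Big(t^\beta+t^{1-\alpha/2}\,2^k(k+1)\ln(e/\mu)\Big).$$
The result follows because $1-\alpha/2=\beta$ and $\sum_k(k+1)2^{-k}<\infty$. ∎

In the other direction, a convex hull can contain large cubes. We use the incidences of points and hyperplanes, a classical example in discrepancy theory [Matoušek, 1999].

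**Proposition 3.** *There is an absolute constant $c_1\in(0,1/4]$ with the following property. For each $p\ge2$, there is a $\{0,1/2\}$-valued class $\mathcal G_p$ of pseudodimension at most $p$ such that, for each integer $m\ge p$, the restriction of $\operatorname{co}(\mathcal G_p)$ to some $m+1$ points contains a cube*
$$\prod_{i=0}^m[o_i-a_m,o_i+a_m],\qquad a_m=c_1(p/m)^{1/\alpha}.$$

*Proof.* Let $\mathcal X$ be the $p$-dimensional projective space over the algebraic closure of $\mathbb F_2$, which is countable. Let $\mathcal G_p=\{\frac12\mathbf 1_H:H\text{ a hyperplane}\}$. A shattered set is linearly independent and lies in a hyperplane, so it has at most $p$ points.

Fix an integer $s\ge1$ and a power of two $k$ with $8s^{1/p}\le k<16s^{1/p}$. Restrict to the points and hyperplanes defined over $\mathbb F_k$, with the uniform measure on the points. There are $N\in[k^p,2k^p]$ of each. Every hyperplane has $N_1=(N-1)/k$ points, every point lies on $N_1$ hyperplanes, and two hyperplanes share $N_1-k^{p-1}$ points. For a set $I$ of $s$ hyperplanes, put $F_I=\sum_{H\in I}\mathbf 1_H-sN_1/N$. These counts give
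$$\|F_I-F_{I'}\|_2^2=k^{p-1}|I\triangle I'|/N\ge|I\triangle I'|/(2k).$$

For uniformly random $I$, each $F_I(x)$ is a centered hypergeometric variable. Its fourth moment is at most that of the corresponding centered binomial [Hoeffding, 1963, Theorem 4], hence at most $3(s/k)^2+s/k\le19(s/k)^2$. So at least half of the sets $I$ satisfy $\|F_I\|_4\le3\sqrt{s/k}$.

For fixed $I'$, the fraction of sets $I$ with $|I\cap I'|\ge s/2$ is at most $2^s(s/N)^{s/2}\le2^{-ps}$. We can thus greedily select $2^{ps-1}$ sets that satisfy the $L_4$ bound and have pairwise symmetric differences of size at least $s$. Apply Lemma 1(d) to the functions $F_I/(3\sqrt{s/k})$. After translating and rescaling, we find that the functions $\frac1{2s}\sum_{H\in I}\mathbf 1_H\in\operatorname{co}(\mathcal G_p)$ shatter at least $cps$ points at scale $c/\sqrt{ks}\ge(c/4)s^{-1/\alpha}$.

Choose $s\le Cm/p$ so that there are at least $m+1$ such points. A convex class that $t$-shatters a set with levels $b_x$ realizes every vector in $\prod_x[b_x,b_x+t]$, by interpolating one coordinate at a time. This gives the cube. ∎

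### 3.2 Generalization Error Bounds

We start from the following result, in which $f^*$ is the Bayes optimal function and $D$ is an absolute constant.

**Theorem 1** ([Nguyen et al., 2020, Theorem 2]). *Let the labels and basis models be bounded by $B$, and let $L(y,a)=\phi(a-y)$, where $\phi\ge0$ is $c_\phi$-Lipschitz and $\phi(0)=0$. With probability at least $1-\delta$, every $f\in\operatorname{co}(\mathcal G)$ satisfies*
$$R(f)-R(f^*)\le R_n(f)-R_n(f^*)+\frac{2c_\phi B\big(\sqrt{2\ln(1/\delta)}+D\sqrt p+2\big)}{\sqrt n}.$$

Fix any reference function $h:\mathcal X\to[-1,1]$, such as $f^*$. It need not lie in the hull. Define
$$r_f(x,y)=L(y,f(x))-L(y,h(x)),\qquad\Delta(f)=\mathbb P|r_f|,\qquad V(f)=\mathbb Pr_f^2 .$$
Then $(\mathbb P-\mathbb P_n)r_f=R(f)-R(h)-R_n(f)+R_n(h)$. The next theorem is our main result. It and the later results are proved in the appendix.

**Theorem 2.** *For any normalized loss, with probability at least $1-\delta$, every $f\in\operatorname{co}(\mathcal G)$ satisfies*
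$$|(\mathbb P-\mathbb P_n)r_f|\le C\Big[\sqrt{\frac pn}\,\Delta(f)^{\frac1{p+1}}+\Big(\frac pn\Big)^{\frac{p+1}{2p}}+\sqrt{V(f)\lambda}+\lambda\Big].$$

Bounding $\Delta$ and $V$ by 1 recovers Theorem 1 up to an absolute factor. Bounding $\Delta$ by $\sqrt V$ recovers the variance-localized bound, now with explicit dependence on $p$. The gain over the latter arises because a small risk forces $\Delta$ to be of the order of the risk, while $\sqrt V$ can be of the order of its square root. The theorem covers margin losses as well, including the hinge, ramp and log losses.

Call $f\in\operatorname{co}(\mathcal G)$ a *$\zeta$-minimizer* if $R_n(f)\le\inf_{\operatorname{co}(\mathcal G)}R_n+\zeta$.

**Corollary 1.** *For any normalized loss, with probability at least $1-\delta$, every $\zeta$-minimizer $f$ satisfies*
$$R(f)-R^*\le2\zeta+C\Big[\sqrt{\frac pn}\,(R^*)^{\frac1{p+1}}+\Big(\frac pn\Big)^{\frac{p+1}{2p}}+\sqrt{R^*\lambda}+\lambda\Big].$$

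Theorem 2 is the case $q=1$ of the following bound, which also exploits the flatness of a loss near its zeros.

**Theorem 3.** *Let $1\le q<\alpha$, and suppose that $L^{1/q}$ is a normalized loss. Put*
$$K=(\alpha-q)^{-2},\qquad\rho=(K^2p/n)^{1/\alpha},\qquad\omega(x)=\big(\rho\,(R(h)+x)^{1-1/q}\big)^{1-\beta}x^\beta .$$
*With probability at least $1-\delta$, every $f\in\operatorname{co}(\mathcal G)$ satisfies*
$$|(\mathbb P-\mathbb P_n)r_f|\le C\Big[\omega(\Delta(f))+\rho R(h)^{1-1/q}+\rho^q+\sqrt{V(f)\lambda}+\lambda\Big].$$

We now consider $\ell_q$ regression, with $\mathcal Y=[-1,1]$ and $L(y,a)=|a-y|^q$ for any $q\ge1$. Let
$$\bar q=\min(q,\alpha),\qquad\tau=(p/n)^{\bar q/\alpha},\qquad\kappa=\begin{cases}p/(p+1),&q=1,\\2p/(2p+1),&q>1,\end{cases}$$
and define
$$\Psi_q(x)=\tau+x^{1-\kappa/\bar q}\,\tau^{\kappa/\bar q}.$$
For $q=1$, $\Psi_1(R^*)$ is the rate (2) given by Corollary 1.

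**Theorem 4.** *For $\ell_q$ regression with $q>1$, with probability at least $1-\delta$, every $\zeta$-minimizer $f$ satisfies*
$$R(f)-R^*\le C_q\big(\Lambda\,\Psi_q(R^*)+\zeta+\lambda\big),$$
*where $\Lambda=1$ if $q<\alpha$, and $\Lambda=\ln^4(en/p)$ otherwise.*

For the quadratic loss,
$$\Psi_2(R^*)=\frac pn+(R^*)^{\frac p{2p+1}}\Big(\frac pn\Big)^{\frac{p+1}{2p+1}}.$$
When $p/n\ll R^*\ll1$, this is below the usual fast rate by a power of $R^*$, and below the optimistic rate $\sqrt{R^*p/n}$ by a power of $p/(nR^*)$.

These bounds are uniform, so they apply to greedily trained ensembles. For instance, $k$ exact Frank-Wolfe steps on a smooth convex loss give $\zeta=O(1/k)$ [Jaggi, 2013].

### 3.3 Lower Bounds

The learner below may be randomized and may output any real-valued function $\hat f$.

**Theorem 5.** *Consider $\ell_q$ regression with $q\ge1$ over $\operatorname{co}(\mathcal G_p)$, and let $R_0\in[0,1]$. Let $\mathcal P$ be the set of distributions that have a Bayes optimal function in $\operatorname{co}(\mathcal G_p)$ and satisfy $R^*\le R_0$. The following hold for every learner.*

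(a) *For some distribution in $\mathcal P$, we have $R(\hat f)-R^*\ge c_q\Psi_q(R_0)$ with probability at least $1/128$.*

(b) *If $q=1$ and $e^{-n}\le\delta\le1/128$, then for some distribution in $\mathcal P$, we have $R(\hat f)-R^*\ge c(\sqrt{R_0\lambda}+\lambda)$ with probability at least $\delta$.*

Thus all four statistical terms in Corollary 1 are necessary, and the exponent of $\Delta$ in Theorem 2 cannot be increased. At constant confidence, Theorem 4 is optimal up to the factor $C_q\Lambda$.

## 4 Conclusion

Localizing the first absolute moment gives the optimal small-loss bound for convex ensembles with Lipschitz losses. Empirical risk minimization attains it without knowing $R^*$. Two gaps remain. Classes of pseudodimension one are covered by taking $p=2$, but we do not claim that the resulting rates are sharp. For $q\ge2p/(p+1)$, our bounds for $\ell_q$ regression differ by a factor $\ln^4(en/p)$.

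## A Proofs

We use symmetrization and Talagrand's inequality in the following form.

**Lemma 3** ([Ledoux and Talagrand, 1991; Bousquet, 2002]). *Let $\mathcal R$ be a class of functions with $|r|\le1$ and $\mathbb Pr^2\le v$. Let $\mathcal R_n\subseteq\mathbb R^n$ be its restriction to the sample, and let $Z=\sup_{r\in\mathcal R}|(\mathbb P-\mathbb P_n)r|$. Then $\mathbb EZ\le\frac2n\mathbb EW(\mathcal R_n)$. Moreover, for every $x>0$, with probability at least $1-e^{-x}$,*
$$Z\le C\big(\mathbb EZ+\sqrt{vx/n}+x/n\big).$$

### Proof of Lemma 2

We use a weighted version of the counting of shattered sets by Alon et al. [2021]. As in [Alon et al., 2026], we first construct a fractional cover and then round it.

Consider first the levels $(a,o)$. Put $\xi=16d/(\varepsilon n)$. For $\mathcal V\subseteq\mathcal U$, let $\Phi(\mathcal V)$ be the sum of the weights $\xi^{|I|}$ over the sets $I$ shattered by $\mathcal V$. If $\mathcal V$ is nonempty, then
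$$1\le\Phi(\mathcal V)\le\sum_{k\le d}\frac{(n\xi)^k}{k!}\le(16e/\varepsilon)^d.$$

Let $\mathcal V_i^-=\{u\in\mathcal V:u_i\le a\}$ and $\mathcal V_i^+=\{u\in\mathcal V:u_i\ge o\}$. Let $\Phi_i$ be the total weight of the sets shattered by both. Such a set omits $i$, and adding $i$ to it gives a set shattered by $\mathcal V$. Hence $\xi\sum_i\Phi_i\le d\,\Phi(\mathcal V)$. So all but at most $2d/\xi=\varepsilon n/8$ indices satisfy
$$\Phi(\mathcal V_i^-)+\Phi(\mathcal V_i^+)\le\Phi(\mathcal V)+\Phi_i\le\tfrac32\Phi(\mathcal V).$$
Let $A(\mathcal V)=\{i:\Phi(\mathcal V_i^+)\ge\Phi(\mathcal V_i^-)\}$. Let $\mathcal V[i]$ be $\mathcal V_i^-$ for $i\in A(\mathcal V)$, and $\mathcal V_i^+$ otherwise. For the indices above, $\Phi(\mathcal V[i])\le\frac34\Phi(\mathcal V)$. Also, $A(\mathcal V)$ errs on $u\in\mathcal V$ at $i$ exactly when $u\in\mathcal V[i]$.

Start from $\mathcal V_0=\mathcal U$, and set $\mathcal V_{s+1}=\mathcal V_s[i_s]$ for independent uniform indices $i_s$. Fix $u\in\mathcal U$. Suppose that $u\in\mathcal V_s$ and that $A(\mathcal V_s)$ makes more than $\varepsilon n/4$ errors on $u$. Then, with probability at least $\varepsilon/8$, the next step retains $u$ and multiplies $\Phi$ by at most $3/4$. This can happen at most $T=\lfloor d\log_{4/3}(16e/\varepsilon)\rfloor$ times. Thus, for $s$ uniform in $\{0,\dots,T\}$, the random set $A=A(\mathcal V_s)$ makes at most $\varepsilon n/4$ errors on $u$ with probability at least $\pi=(\varepsilon/8)^T/(T+1)$.

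Independently construct $A'$ for the levels $(o,b)$. Let $E_u$ be the event that both sets make at most $\varepsilon n/4$ errors on $u$, each at its own levels. It has probability at least $\pi^2$. Choose a maximal $\mathcal U_0\subseteq\mathcal U$ whose events are pairwise disjoint, and let $\mathcal A=\{\{i:v_i\ge o\}:v\in\mathcal U_0\}$. Then $\ln|\mathcal A|\le2\ln(1/\pi)\le Cd\ln^2(e/\varepsilon)$.

For any $u\in\mathcal U$, there are $v\in\mathcal U_0$ and an outcome $(A,A')$ in $E_u\cap E_v$. If $v_i\ge o$ and $u_i\le a$, then $A$ errs at $i$ on $u$ or on $v$. If $v_i<o$ and $u_i\ge b$, the same is true of $A'$. So $\{i:v_i\ge o\}$ makes at most $\varepsilon n$ $(a,b)$-errors on $u$. ∎

### Proof of Theorems 2 and 3

When $q=1$, we have $K\le9$, so Theorem 3 implies Theorem 2. To prove Theorem 3, put $\gamma=(1-1/q)(1-\beta)$, and note that
$$\omega(x)=K\sqrt{p/n}\,(R(h)+x)^\gamma x^\beta,\qquad\gamma+\beta=\frac12-\frac{\alpha-q}{2q}. \tag{4}$$
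In particular, $\omega$ is increasing and $\omega(x)/\sqrt x$ is decreasing.

**A bound for a fixed sample.** For $D>0$, let $\mathcal F$ be the set of $f\in\operatorname{co}(\mathcal G)$ with $\mathbb P_n|r_f|\le D$, and put $S=R_n(h)+D$. We claim that
$$W\big(\{(r_f(x_i,y_i))_i:f\in\mathcal F\}\big)\le CK\sqrt{pn}\,S^\gamma D^\beta. \tag{5}$$

Let $u_i(a)=L(y_i,[a]_1)^{1/q}$ and $\bar u_i=u_i(h(x_i))$. For $f\in\mathcal F$,
$$\sum_i\max\big(u_i(f(x_i)),\bar u_i\big)^q\le nS. \tag{6}$$

We first slice according to the size of the loss. Put $s_{-1}=0$ and, for $k\ge0$,
$$s_k=2^kS^{1/q},\qquad\chi_k(u)=\min(u,s_k)^q-\min(u,s_{k-1})^q,$$
$$v_i^k(a)=\frac{\chi_k(u_i(a))-\chi_k(\bar u_i)}{2s_k^{q-1}}.$$
On $[0,\infty)$, each $\chi_k$ is nondecreasing and $2s_k^{q-1}$-Lipschitz, and $\sum_k\chi_k(u)=u^q$. So $v_i^k$ is 1-Lipschitz, $|v_i^k|\le1$, and
$$r_f(x_i,y_i)=\sum_k2s_k^{q-1}v_i^k(f(x_i)).$$
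All terms of this sum have the same sign. Consequently, for $f\in\mathcal F$,
$$\sum_i|v_i^k(f(x_i))|\le\frac{nD}{2s_k^{q-1}}. \tag{7}$$

We next slice according to the size of $v_i^k$. Put $t_{k,-1}=0$ and, for $j\ge0$,
$$t_{k,j}=2^js_kD/S,\qquad w_i^{k,j}=[v_i^k]_{t_{k,j}}-[v_i^k]_{t_{k,j-1}}.$$
Then $v_i^k=\sum_jw_i^{k,j}$, and $w_i^{k,j}$ is 1-Lipschitz and bounded by $\min(t_{k,j},1)$. We apply Proposition 2 to $w^{k,j}$ with $t=t_{k,j}$. Each $f\in\mathcal F$ has at most $16\cdot2^{-j-kq}n$ active indices, as the following cases show.

- If $j\ge1$, an active index has $|v_i^k(a)|>t/2$ for some $a$ within $t/4$ of $f(x_i)$. Hence $|v_i^k(f(x_i))|>t/4$. By (7), there are at most $2\cdot2^{-j-kq}n$ such indices.
- If $j=0$ and $k\ge1$, an active index has $\max(u_i(a),\bar u_i)>s_k/2$ for some $a$ within $t/4\le s_k/4$ of $f(x_i)$. Hence $\max(u_i(f(x_i)),\bar u_i)>s_k/4$. By (6), there are at most $4^q2^{-kq}n$ such indices.
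- If $j=k=0$, the count is trivial.

With $\mu=\min(1,16\cdot2^{-j-kq})$, Proposition 2 therefore bounds the left side of (5) by
$$C\sqrt{pn}\sum_{k,j\ge0}s_k^{q-1}t_{k,j}^\beta\,(1+j+kq)\,2^{-(j+kq)/2}.$$
Substituting the values of $s_k$ and $t_{k,j}$, this equals
$$C\sqrt{pn}\,S^\gamma D^\beta\sum_{k,j\ge0}(1+j+kq)\,2^{-j(1/2-\beta)}\,2^{-k(\alpha-q)/2}.$$
Since $\beta\le1/3$, the sum is at most $C(\alpha-q)^{-2}=CK$. This proves (5).

**Passing to expectations.** Let $\Delta_0$ be the positive solution of $x=\rho(R(h)+x)^{1-1/q}$, so that $\omega(\Delta_0)=\Delta_0$. Considering the cases $\Delta_0\le R(h)$ and $\Delta_0>R(h)$ gives the last inequality in
$$1/n\le\rho^q\le\Delta_0\le2\rho R(h)^{1-1/q}+2\rho^q. \tag{8}$$
If $\Delta_0>1$ the theorem is trivial, so assume $\Delta_0\le1$.

Fix $x\ge\Delta_0$, so that $\omega(x)\le x$. Let $\mathcal R=\{r_f:f\in\operatorname{co}(\mathcal G),\ \Delta(f)\le x\}$, which we may assume is nonempty. Put $\hat D=\sup_{r\in\mathcal R}\mathbb P_n|r|$ and $z=\max(x,\mathbb E\hat D)$. The map $(S,D)\mapsto S^\gamma D^\beta$ is concave, so (5) and Jensen's inequality give $\mathbb EW(\mathcal R_n)/n\le C\omega(z)$. Applying Lemma 3 and Lemma 1(a) to the functions $|r|$, we obtain
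$$z\le x+C\omega(z)\le x+C\sqrt{z/x}\,\omega(x)\le x+C\sqrt{zx}.$$
Hence $z\le Cx$, and
$$\mathbb E\sup_{\Delta(f)\le x}|(\mathbb P-\mathbb P_n)r_f|\le C\omega(x). \tag{9}$$

**Peeling.** Consider integers $0\le i\le l$ with $2^{-l}\ge\Delta_0$. Apply Lemma 3 and (9) to the functions with $\Delta(f)\le2^{-i}$ and $V(f)\le2^{-l}$, with failure probability $\delta e^{-2(l+1)}$. These probabilities sum to less than $\delta$. Using $2^{-l}\ge1/n$, we find that on all these classes simultaneously,
$$|(\mathbb P-\mathbb P_n)r_f|\le C\Big[\omega(2^{-i})+\sqrt{2^{-l}\lambda}+\lambda+(l+1)\sqrt{2^{-l}/n}\Big].$$
The last term is absorbed by the first. Indeed, (4) and $0<\alpha-q<1$ give
$$\omega(2^{-i})\ge\omega(2^{-l})\ge K\,2^{l(\alpha-q)/4}\sqrt{2^{-l}/n}\ge\frac{l+1}6\sqrt{2^{-l}/n}.$$

Every $f$ has $V(f)\le\Delta(f)\le1$. It therefore lies in one of the classes with $2^{-i}\le2\max(\Delta(f),\Delta_0)$ and $2^{-l}\le2\max(V(f),\Delta_0)$. For this class,
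$$\omega(2^{-i})\le\sqrt2\big(\omega(\Delta(f))+\Delta_0\big),\qquad\sqrt{2^{-l}\lambda}\le\sqrt{2V(f)\lambda}+\Delta_0+\lambda.$$
The theorem now follows from (8). ∎

### Proof of Corollary 1

Let $\rho=(p/n)^{1/\alpha}$, so that $\sqrt{p/n}=\rho^{1-\beta}$. Choose $h\in\operatorname{co}(\mathcal G)$ with $R(h)\le R^*+\rho$. Let $f$ be a $\zeta$-minimizer and put $\mathcal E=R(f)-R(h)$, which we may assume is positive. As the loss is nonnegative, $V(f)\le\Delta(f)\le2R(h)+\mathcal E$. Theorem 2 and the inequality $\rho^{1-\beta}\mathcal E^\beta\le\rho+\sqrt{\rho\mathcal E}$ give
$$\mathcal E\le\zeta+C\Big[\rho^{1-\beta}(R^*)^\beta+\rho+\sqrt{R^*\lambda}+\lambda+\sqrt{\mathcal E(\rho+\lambda)}\Big].$$
The last term contributes at most $\mathcal E/2+C^2(\rho+\lambda)/2$. Rearranging completes the proof. ∎

### Proof of Theorem 4

Let $h$ minimize the convex continuous functional $R$ over the $L_2$ closure of $\operatorname{co}(\mathcal G)$. Then $R(h)=R^*$. Since $h$ is an almost sure limit of elements of the hull, almost surely $R_n(f)\le R_n(h)+\zeta$ for every $\zeta$-minimizer $f$. Put $\mathcal E=R(f)-R^*$ and $S=R^*+\mathcal E$, and assume $\mathcal E>0$.

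For real $a,b$, not both zero,
$$\frac{|a|^q+|b|^q}2-\Big|\frac{a+b}2\Big|^q\ge c_q\frac{(|a|^q-|b|^q)^2}{|a|^q+|b|^q}.$$
To check this, take absolute values and rescale, so that $a=1+s$ and $b=1-s$ with $|s|\le1$. The left side is then at least $c_qs^2$, and the fraction on the right is at most $C_qs^2$.

Apply the inequality to $f(X)-Y$ and $h(X)-Y$, and use $R((f+h)/2)\ge R^*$. With the convention $0/0=0$, we get
$$\mathbb E\,\frac{r_f^2}{L(Y,f(X))+L(Y,h(X))}\le C_q\mathcal E.$$
Boundedness of the loss and the Cauchy-Schwarz inequality then give
$$V(f)\le C_q\mathcal E,\qquad\Delta(f)\le C_q\sqrt{\mathcal ES}\le C_qS. \tag{10}$$

Let $\nu=q$ if $q<\alpha$, and $\nu=\alpha-1/(3\ln(en/p))$ otherwise. Then $1\le\nu\le\bar q$, and the $\nu$-th root of $L/(2q)^q$ is a normalized loss. Apply Theorem 3 to $L/(2q)^q$ with exponent $\nu$, and write $\tau'=\rho^\nu$. By (10), either
$$\mathcal E\le C_q\big(\zeta+\lambda+\tau'+\rho\,(R^*)^{1-1/\nu}\big)$$
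or
$$\mathcal E\le C_q\big(\rho S^{1-1/\nu}\big)^{1-\beta}(\mathcal ES)^{\beta/2}.$$

In the first case, $\rho(R^*)^{1-1/\nu}$ is at most $\tau'$ if $R^*\le\tau'$, and at most $R^*(\tau'/R^*)^{\kappa/\bar q}$ otherwise.

In the second case, the identity $\kappa=(1-\beta)/(1-\beta/2)$ gives $\mathcal E/S\le C_q(\tau'/S)^{\kappa/\nu}$. Since $\mathcal E/S\le1$ and $\nu\le\bar q$, we also have $\mathcal E/S\le C_q(\tau'/S)^{\kappa/\bar q}$. If $\mathcal E\ge R^*$, then $\mathcal E/S\ge1/2$, which forces $\mathcal E\le S\le C_q\tau'$. Otherwise $S\le2R^*$. Thus in all cases,
$$\mathcal E\le C_q\big(\zeta+\lambda+\tau'+(R^*)^{1-\kappa/\bar q}(\tau')^{\kappa/\bar q}\big).$$

It remains to check that $\tau'\le C_q\Lambda\tau$. If $q<\alpha$, then $K\le C_q$, because $\alpha-q$ is at least its value at the smallest integer $p$ that makes it positive. If $q\ge\alpha$, then $K^2=81\Lambda$ and
$$\tau'\le K^2(p/n)(n/p)^{(\alpha-\nu)/\alpha}\le C\Lambda\tau. \qquad∎$$

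### Proof of Theorem 5

We use the methods of Assouad and Le Cam [Tsybakov, 2009, Chapter 2]. The Hellinger affinity $H=\int\sqrt{dP\,dQ}$ is multiplicative over products, and the two error probabilities of any test between $P$ and $Q$ sum to at least $H^2/2$.

**The distributions.** Take the points $x_0,\dots,x_m$ and the cube of Proposition 3. Let $\mu,\eta\in(0,1]$ and $\sigma\in(0,1/2]$. For $\theta\in\{-1,1\}^m$, define $P_\theta$ as follows. With probability $1-\mu$, $(X,Y)=(x_0,o_0)$. Otherwise $X=x_i$ for a uniform $i\in\{1,\dots,m\}$, and $Y=o_i\pm\theta_i\sigma$ with probabilities $(1\pm\eta)/2$.

Predicting $o_i+\theta_i\sigma s$ at $x_i$ has conditional risk $\sigma^qJ(s)$, where
$$J(s)=\tfrac{1+\eta}2|1-s|^q+\tfrac{1-\eta}2|1+s|^q.$$
This function is convex with $J(0)=1$ and $J'(0)=-q\eta$, so $J(s)\ge1$ for $s\le0$. Let $s^*\in(0,1]$ be its minimizer, and put $\Gamma=1-J(s^*)$.

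For $q=1$, we have $s^*=1$ and $\Gamma=\eta$. For $q>1$, we have
$$s^*=\tanh\frac{\operatorname{artanh}\eta}{q-1}\le C_q\eta,$$
and $\Gamma\ge c_q\eta^2$ because $J''\le C_q$ on $[0,1/2]$.

If $\sigma s^*\le a_m$, the hull contains a Bayes optimal function. Then $R^*\le\mu\sigma^q$, and $R^*=0$ when $\eta=1$. Let $\hat\theta_i$ be the sign of $\hat f(x_i)-o_i$, with ties broken as $+1$, and let $F$ be the fraction of indices with $\hat\theta_i\ne\theta_i$. Then
$$R(\hat f)-R^*\ge\mu\sigma^q\,\Gamma F. \tag{11}$$

**Part (a).** Let $R_1=\max(R_0,\tau)$. Set $(\mu,\sigma_0)=(1,R_1^{1/q})$ if $q\le\alpha$, and $(\mu,\sigma_0)=(R_1,1)$ otherwise. In both cases,
$$\mu\sigma_0^q=R_1,\qquad\xi:=\frac p{n\mu\sigma_0^\alpha}=(\tau/R_1)^{\alpha/\bar q}\le1.$$
Take $\eta=\xi^{1/2}$ if $q=1$, and $\eta=\xi^{1/(2+\alpha)}$ if $q>1$. Then $\Gamma\ge c_q\xi^{\kappa/\alpha}$.

Let $m=\lceil n\mu\eta^2\rceil$. The quantity $n\mu\eta^2$ equals $p\sigma_0^{-\alpha}$ for $q=1$ and $p(\sigma_0\eta)^{-\alpha}$ for $q>1$. So $m\ge p$, and $a_m$ is at least $c_1\sigma_0/2$ or $c_1\sigma_0\eta/2$ respectively. Hence $\sigma=c_q\sigma_0$, with $c_q$ small enough, satisfies $\sigma s^*\le a_m$. Every $P_\theta$ now belongs to $\mathcal P$, because either $R_1=R_0$ or $\eta=1$.

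If $\theta$ and $\theta'$ differ in one coordinate, the affinity of $P_\theta$ and $P_{\theta'}$ is at least $1-\mu\eta^2/m\ge1-1/n$. For $n$ examples it is therefore at least $1/4$. So the average of $\mathbb E_\theta F$ over $\theta$ is at least $1/64$. As $F\le1$, for some $\theta$ we have $F\ge1/128$ with probability at least $1/128$. On this event, (11) gives
$$R(\hat f)-R^*\ge c_qR_1(\tau/R_1)^{\kappa/\bar q}\ge c_q\Psi_q(R_0)/2.$$

**Part (b).** Take $m=p$, $\sigma=c_1$, $\mu=\max(R_0,\lambda/8)$ and $\eta^2=\lambda/(8\mu)$. Again every $P_\theta$ belongs to $\mathcal P$. For the two constant sign vectors, the squared affinity of the samples is at least $(1-\lambda/8)^{2n}\ge\sqrt\delta$. Consider the test that takes the majority of the $\hat\theta_i$. Under one of the two distributions it errs, and so $F\ge1/2$, with probability at least $\sqrt\delta/4\ge\delta$. On this event, (11) gives
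$$R(\hat f)-R^*\ge c\sqrt{\mu\lambda}\ge c\big(\sqrt{R_0\lambda}+\lambda\big). \qquad∎$$
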